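# Persistent Surveillance with Dependent Rates: The Cost of Being Confident at Every Station at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robot circles $n$ stations at which events arrive with unknown Poisson rates, and it must shrink the posterior variance of every rate by a fixed factor. Under independent Gamma priors, one lap and $O(n)$ observation time suffice. We ask what happens when the Gamma marginals are kept and independence is dropped, so that an observation at one station can raise the variance at another. For a small fixed factor and a budget of $K$ laps, where $2\le K\le n/(\log n)^{23}$, we prove that the worst-case expected observation time is $\Theta(n\log(n/K))$. Thus $n^{0.99}$ laps save only a constant factor over two laps. Our algorithm applies to every joint prior with finite variances, and our lower bound applies to every adaptive policy.

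## 1 Introduction

We study a robot that follows a cyclic route and stops at stations to observe events whose rates are unknown. Baykal [1] proposed regulating such a robot by an *uncertainty constraint*: the posterior variance of each rate should fall to a fraction $\delta$ of its previous value. The rates in [1] have independent Gamma priors, so a station that has met its target stays there while the robot is elsewhere.

Dependence removes this guarantee. Suppose that a film maker knows that two bird colonies share a food supply. A quiet morning at the first colony persuades her that it is small, but a busy afternoon at the second reopens the question. Returning to settle it may reopen a question about a third colony, and on a cyclic route each return can cost a lap.

On average, further observations can only lower a posterior variance. One might therefore expect these reversals to die out after a few laps. In this paper we ask how many laps are needed, and how much observation time must be paid to avoid them.

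We determine the trade-off up to constant factors. A simple algorithm meets all $n$ targets with probability one, using $K$ expected laps and $O(n\log(2n/K))$ expected observation time. Our main result is a matching lower bound, for a prior whose marginals all equal one prescribed Gamma law. It follows that dependence alone can raise the total mission time on a cyclic route from $O(n)$ to $\Theta(n\log n)$. A robot that can fly between any two stations in bounded time pays no such penalty.

## 2 Related Work

Yu, Karaman and Rus [2] introduced cyclic monitoring of Poisson events with known rates, and [1] added unknown rates and the uncertainty constraint. Sequential Bayesian estimation of a single Poisson rate is classical [3], and Lemma 1 below serves only as a benchmark.

The closest work in robotics seeks short tours that bring the posterior variance of a Gaussian process below a threshold everywhere [4, 5]. Those models allow dependence. However, their posterior variance does not depend on the measured values and never increases, so the tour can be planned in advance.

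For arbitrary joint priors, the pinning lemma and its Gaussian counterpart bound the *expected* posterior covariance [6, 7, 8]. Like [8], we bound a posterior variance by the error of an estimator that ignores the prior. Bounds in expectation do not determine the cost of making all realized variances small together.

Feige, Raghavan, Peleg and Upfal [9] showed that computing the parity of $n$ bits takes order $n\log n$ noisy queries, however adaptive the algorithm. Our task permits a constant fraction of the estimates to be wrong and has linear cost under unlimited adaptivity, so its logarithm has a different origin.

Our lower bound borrows three ideas. Dependent steps that force many rounds come from pointer chasing [10], and random tree codes come from sequential decoding [11]. Lemma 4 builds on Wyner's soft covering [12], in the high-probability form that Cuff [13] and Goldfeld, Cuff and Permuter [14] combine with a union bound over an adversary's choices. One difficulty here is absent from those settings: the robot may benefit from *not* learning something. We must therefore prove both that it cannot learn too quickly and that it cannot avoid learning.

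## 3 Problem Definition

Stations $1,\dots,n$ lie on a cycle. The rate vector $\lambda$ has a known joint prior $\mathcal P$, with means $\mu_i$ and variances $\sigma_i^2\in(0,\infty)$. Let $N_i(t)$ count the events in the first $t$ units of time spent observing station $i$. Given $\lambda$, the $N_i$ are independent Poisson processes with rates $\lambda_i$.

The robot starts at station 1 and visits the stations in cyclic order. Each visit to station 1 begins a *lap*. A *policy* observes at each visit for a stopping time, possibly zero, and decides when to halt. It may randomize and use all past observations. We write $\omega$ for the final transcript, including the random seed, and $t_i$ for the total observation time at station $i$.

For $\delta\in(0,1)$ and $\epsilon\in[0,\frac12)$, put $x_i:=\delta\sigma_i^2$. The *joint uncertainty constraint* is

$$\mathbb P\big(\mathrm{Var}(\lambda_i\mid\omega)\le x_i\ \text{ for all } i\big)\ge 1-\epsilon. \tag{1}$$

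The constraint in [1] is stated station by station, and the guarantees are then multiplied using independence. We require the joint event directly. For $\epsilon=0$ the station-wise and joint requirements coincide.

**Lap-Limited Monitoring Problem.** Determine $T^*(\mathcal P,K)$, the infimum of $\mathbb E\sum_i t_i$ over policies that satisfy (1) and use at most $K$ laps in expectation.

Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 4 Methods

In this section we describe the monitoring algorithm and the prior used to prove it optimal.

### 4.1 Observing a Station to a Prescribed Level

For an integer $\ell\ge1$, station $i$ reaches *level* $\ell$ when its accumulated observation time equals

$$\tau_{i,\ell}:=\inf\{t:\ x_it^2\ge \ell\,(N_i(t)+\ell)\}. \tag{2}$$

These times are finite almost surely and increase with $\ell$.

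### 4.2 Revisiting Uncertain Stations

Call station $i$ *uncertain* if its posterior variance, given all observations so far, exceeds $x_i$. The algorithm has one parameter $\ell$.

1. During the first lap, bring every station to level $\ell$.
2. While some station is uncertain, travel without observing to the next such station and raise its level by one.

### 4.3 Constructing a Prior that Forces Revisits

The prior hides a long sequence of blocks of stations. A block that the robot has identified contains uncertain stations, and settling them identifies the next block. Later blocks are slightly harder to identify than earlier ones. Whatever moderate effort the robot spends on all stations, it therefore meets a long stretch of blocks that become visible one at a time.

**Rates.** Fix laws $G_0,G_1$ on disjoint compact intervals in $(0,\infty)$. We construct a random $X\in\{0,1\}^n$ and, given $X$, draw independent rates $\lambda_i\sim G_{X_i}$. Let $\kappa\in(0,1)$ be the absolute constant chosen in Sec. 8.1.6, and put $\rho:=\kappa/200$. Let $Q$ be the law of $n$ independent Bernoulli$(\rho)$ bits.

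**Parameters.** For large $n$ and an integer $1\le K\le n/(\log n)^{22}$, set

$$q:=\lfloor (n/K)^{1/21}\rfloor,\quad g:=q^6,\quad b:=q^7,\quad M:=q^9,\quad L:=Kq^4,\quad D:=Lq^4,$$

$$A:=\lceil e^q\rceil,\qquad R_k:=(4+k/L)\,g,\qquad S_k:=\lceil e^{R_k}\rceil .$$

Cut $1,\dots,n$ into $q^4$ consecutive *arcs* of nearly equal size. A *block* is a list of $2M$ disjoint pairs of stations, consisting of $M$ *key pairs* and $M$ *check pairs*. It is *spread* if it has at most $g$ stations in each arc.

**The tree.** We build a random tree of depth $D$. Each node $v$ carries a block, a sum $s_p\in\{0,1,2\}$ for each pair $p$ of that block, and a set $E_v\subseteq\{0,1\}^n$.

The root has a fixed spread block with all sums equal to 1. Its set consists of the vectors with these pair sums.

A node $v$ at depth $k<D$ has $A$ independent *families* of $S_k$ children each. Each family picks one uniformly random block from the stations not used by $v$ or its ancestors, and all its members carry that block. Each child $w$ independently samples $X'\sim Q(\cdot\mid E_v)$. Its *label* records

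- the bits of $X'$ on the key pairs of $v$, and
- the pair sums of $X'$ on the block of $w$.

Let $E_w$ be the set of vectors in $E_v$ that agree with this label.

**The prior.** Fix a tree, which is known to the robot. The *tree prior* chooses a uniformly random root-to-leaf path $v_0,\dots,v_D$ and then draws $X\sim Q(\cdot\mid E_{v_D})$. Check pairs are constrained only through their sums.

A path uses $4M(D+1)\le 8n/q^4$ stations. The tree has at most $\exp(4Dq^{10})\le e^n$ nodes.

## 5 Analysis

We first bound the cost of the algorithm and then analyze the tree prior. All proofs are in the Appendix.

**Lemma 1 (Independent Rates).** *If the rates are independent and Gamma with shape $\alpha$ and rate parameter $\beta$, then one lap suffices to satisfy (1) with $\epsilon=0$, with expected observation time $n\beta(1/\delta-1)$.*

**Lemma 2 (Bound on Later Uncertainty).** *For every joint prior, $(\mathbb E\tau_{i,\ell}^2)^{1/2}\le2\ell(\mu_i+\sigma_i)/x_i$. Under every policy, the probability that some visit ends with station $i$ uncertain and at level at least $\ell$ is at most $Ce^{-\ell/32}$, where $C$ is absolute.*

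**Theorem 3 (Upper Bound on Observation Time).** *For every joint prior and $2\le K\le n$, the algorithm of Sec. 4.2 with a suitable $\ell$ satisfies (1) with $\epsilon=0$. It uses at most $K$ laps in expectation, and for an absolute constant $C$,*

$$\mathbb E\sum_i t_i\ \le\ C\log\frac{2n}{K}\ \sum_{i=1}^n\frac{\mu_i+\sigma_i}{\delta\sigma_i^2}.$$

We now turn to the lower bound. A quantity is *negligible* if it is at most $e^{-cq}$ for large $n$. Since $q/\log n\to\infty$, a sum of polynomially many uniformly negligible quantities is negligible.

**States.** The *state* of a transcript is the vector $y$ with coordinates

$$y_i:=\log\frac{\int\lambda^{N_i(t_i)}e^{-\lambda t_i}\,dG_1(\lambda)}{\int\lambda^{N_i(t_i)}e^{-\lambda t_i}\,dG_0(\lambda)} .$$

At any stopping time, the likelihood of $X$ is proportional to $e^{\langle y,X\rangle}$. Let $Q_y$ be the product law proportional to $Q(X)e^{\langle y,X\rangle}$. Given the path and the transcript, $X$ has law $Q_y(\cdot\mid E_{v_D})$. For a child $w$ of $v$, define

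$$W_y(w):=\frac{Q_y(E_w\mid E_v)}{Q(E_w\mid E_v)} .$$

**Information.** For a pair $p$, let $d_y(p)$ be the Kullback–Leibler divergence of the law of its sum under $Q_y$ from the law under $Q$. Let $h_y(p,s)$ be the corresponding divergence for its two bits, conditioned on their sum being $s$. Then $0\le d_y\le2\log(1/\rho)$ and $0\le h_y\le\log2$.

With expectations over a uniformly random pair $p$ and its sum $s$ under $Q_y$, put

$$I(y):=2M\,\mathbb E d_y(p)+M\,\mathbb E h_y(p,s),\qquad I_y(v):=2M\,\mathbb E d_y(p)+\sum_{p\text{ key pair of }v}h_y(p,s_p).$$

Thus $I_y(v)$ measures the information available about the child of $v$, and $I(y)$ is its value for an average block. The *margin* of a node at depth $k$ is

$$m_y(v):=R_k-\max\{I_y(v),\,I(y)+g\}.$$

**Typical and good children.** A state $y$ is *regular* if at least $n/2$ of its coordinates lie in $[-\log q,3]$. The following notions are all relative to $y$.

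A pair $\{i,i'\}$ of a node is *ambiguous* if its sum is 1, $|y_i-y_{i'}|\le1$, and $y_i,y_{i'}\le3$. Let $\mathrm{Key}_y(v)$ and $\mathrm{Chk}_y(v)$ be the first $b$ ambiguous key pairs and the first $b$ ambiguous check pairs of $v$, when that many exist.

A child $w$ of $v$ is *typical* if

- **(T1)** $|\log W_y(w)-I_y(v)|\le g$ and $|I_y(w)-I(y)|\le g$;
- **(T2)** if $y$ is regular, then $\mathrm{Key}_y(w)$ and $\mathrm{Chk}_y(w)$ exist.

A typical node $w$ at depth $k+1$ with parent $v$ satisfies

$$m_y(w)=R_{k+1}-I(y)-g\ \ge\ m_y(v). \tag{3}$$

A node $v$ at depth $k$ is *active* if $y$ is regular, $\mathrm{Key}_y(v)$ exists, and $I_y(v)\ge R_k-7g$. A child of an active node is *listed* if it is typical and its family has at most $e^{9g}$ typical members. At most $e^{10g}$ children are listed. A child $w$ *clashes* with a listed child $w'\neq w$ if either

- **(C1)** their labels differ on at most $b/10$ pairs of $\mathrm{Key}_y(v)$, or
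- **(C2)** they are in the same family and $w$ has a nonzero sum on at least $\kappa b$ pairs of $\mathrm{Chk}_y(w')$.

A child is *good* if it is typical and, in case its parent is active, it is also listed and clashes with no listed child.

Finally, let $\mathcal Y:=(2^{-n}\mathbb Z\cap[-n^2,n^2])^n$. The next lemma holds for all states in this grid at once, which lets us handle adaptive policies.

**Lemma 4 (Uniform Covering).** *There is a tree with the following properties.*

*(a) For every node $v$ at depth $k<D$ and every $y\in\mathcal Y$ with $m_y(v)\ge2g$,*

$$\frac1{AS_k}\sum_{w\text{ good child of }v}W_y(w)\ \ge\ 1-e^{-cq}.$$

*(b) All but a negligible fraction of paths are* separated, *in the following sense. Every block on the path is spread. Moreover, for each $k<D$, the block of each family of $v_k$ not containing $v_{k+1}$ shares at most $\kappa b/2$ stations with the blocks of the path.*

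Fix such a tree and use its tree prior. A policy is *capped* if it always uses at most $K$ laps and always satisfies

$$\sum_i\big(N_i(t_i)+t_i\big)\le c_0\,n\log(n/K).$$

Compactness of the supports gives $|y_i|\le C(N_i(t_i)+t_i)$. We choose $c_0=c_0(G_0,G_1)>0$ so that a capped policy always has

$$\|y\|_1\le (n/4)\log q. \tag{4}$$

A *leg* is the part of a lap spent in one arc. After padding with empty legs, a capped policy has exactly $L$ legs. Let $y^j\in\mathcal Y$ be the state after leg $j$, rounded up coordinatewise, with $y^0=0$. Let $j_k$ be the first $j$ with $I(y^j)\ge R_k-6g$, or $L$ if there is none.

The first of the next two lemmas says that the robot cannot learn too quickly.

**Lemma 5 (Bound on Progress).** *For every capped policy, the following hold except with negligible probability. All states $y^j$ are regular. For every $k$, the nodes $v_k$ (if $k\ge1$) and $v_{k+1}$ (if $k<D$) are good at $y^{j_k}$.*

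The second says that settling the check pairs of a block forces the robot to confirm that block. Call a pair $\{i,i'\}$ *resolved* if $|y_i-y_{i'}|\ge3$ in the exact final state. Fix $j$, let $u$ be the exact state after leg $j$, and for a later exact state $y$ and $p=\{i,i'\}$ put

$$a_p:=\frac{e^{y_i}}{e^{u_i}+e^{u_{i'}}},\qquad a'_p:=\frac{e^{y_{i'}}}{e^{u_i}+e^{u_{i'}}},\qquad z_p:=a_p+a'_p .$$

A node $w$ *passes test $j$* if, in the final state,

$$\Pi:=\prod_{p\in\mathrm{Chk}_{y^j}(w)}\frac{2z_p}{1+z_p}\ >\ e^{\kappa b}.$$

**Lemma 6 (Confirmation of Blocks).** *For every capped policy, the following hold for all $k$ and $j$ except with negligible probability.*

*(a) If $\mathrm{Chk}_{y^j}(v_k)$ exists and all its pairs are resolved, then $v_k$ passes test $j$.*

*(b) If $v_k$ is active and $v_{k+1}$ is good at $y^j$, then no listed child of $v_k$ other than $v_{k+1}$ passes test $j$.*

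**Lemma 7 (Failure of Capped Policies).** *For every capped policy, the probability that $\mathrm{Var}(X_i\mid\omega)\le1/200$ for all $i$ is negligible.*

Mixing the tree prior with a product prior restores the Gamma marginals and gives our main theorem.

**Theorem 8 (Lower Bound on Observation Time).** *Fix a Gamma law $G$ and $\epsilon\in[0,\frac12)$. There are $\delta_0,c>0$ such that the following holds for all large $n$ and all $1\le K\le n/(\log n)^{23}$. Some joint prior $\mathcal P$, all of whose marginals equal $G$, satisfies*

$$T^*(\mathcal P,K)\ \ge\ c\,n\log(n/K)\qquad\text{for every }\delta\le\delta_0 .$$

## 6 Results

In this section we combine the bounds and compare three monitoring scenarios. The comparison is analytic and uses no simulations. Fix $G$, $\epsilon$ and $\delta\le\delta_0$ as in Theorem 8, and let implied constants depend on them. Worst cases are taken over joint priors with all marginals equal to $G$. *Mission time* is observation time plus travel time.

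**Corollary 9 (The Cost of Dependence).** *Uniformly for $2\le K\le n/(\log n)^{23}$,*

$$\sup_{\mathcal P}T^*(\mathcal P,K)=\Theta\big(n\log(n/K)\big).$$

*With no limit on laps, the least expected mission time needed to satisfy (1) is as follows.*

| Prior | Travel | Mission time |
|---|---|---|
| Independent | Cyclic route, unit time per edge | $O(n)$ |
| Worst case | Unit time between any two stations | $O(n)$ |
| Worst case | Cyclic route, unit time per edge | $\Theta(n\log n)$ |

The logarithm therefore requires both dependence and a restricted route. It also requires the joint constraint. By Lemma 2, the station-wise constraint with a fixed $\epsilon>0$ holds after one lap at level $O(\log(1/\epsilon))$, for every joint prior.

## 7 Conclusion

We determined the worst-case trade-off between laps and observation time for reducing all posterior variances at once. Within a single lap, independent rates can be settled in linear time. Dependent rates with the same marginals can require $n^{1-o(1)}$ laps before linear observation time becomes possible.

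Some questions remain. For $n/(\log n)^{23}<K\le n$ we have not proved a matching lower bound, and we have not matched the dependence on $\delta$. The algorithm assumes that posterior variances can be computed. Finally, the hard prior is artificial, and it would be useful to know which structured priors avoid the penalty.

## 8 Appendix

### 8.1 Technical Proofs

#### 8.1.1 Proof of Lemma 1

Leave each station when its posterior variance $(\alpha+N(t))/(\beta+t)^2$ first falls to $x=\delta\alpha/\beta^2$. This time $\tau$ is finite by the law of large numbers. The variance jumps only upward, so it equals $x$ at time $\tau$.

The posterior mean at $\tau$ is therefore $x(\beta+\tau)$. Its expectation is $\alpha/\beta$, which gives $\mathbb E\tau=\beta(1/\delta-1)$. By independence, observations elsewhere leave this posterior unchanged. ∎

#### 8.1.2 Proof of Lemma 2

Drop the index $i$, write $\tau=\tau_{i,\ell}$, and rescale time so that $x=1$. For $t\le\tau$ we have $t^2\le\ell(N(t)+\ell)$, with equality at $\tau$. Optional stopping and Cauchy–Schwarz give

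$$\|\tau\wedge t\|_2^2\le\ell\,\|\lambda\|_2\,\|\tau\wedge t\|_2+\ell^2 .$$

Hence $\|\tau\|_2\le\ell(\|\lambda\|_2+1)$. In the original units this bound is $\ell(\|\lambda\|_2+\sqrt x)/x\le2\ell(\mu+\sigma)/x$.

For the second claim, keep $x=1$ and condition on $\lambda$. Put $r:=\tau/\ell\ge1$, so that $N(\tau)/\tau=r-1/r$. Let $r_0\ge1$ solve $r_0-1/r_0=\lambda$, and let $\Delta:=N(\tau)/\tau-\lambda$. Then $\lambda\le r_0$ and $|\Delta|\ge|r-r_0|$.

For $|\theta|\le1$ we have $e^\theta-1-\theta\le\theta^2$, so the exponential martingale of $N$ gives

$$\mathbb E\big[\exp\big(\ell r(\theta\Delta-\lambda\theta^2)\big)\,\big|\,\lambda\big]\le1 .$$

Suppose that $|\Delta|>1/2$.

- If $r\ge r_0/2$, the exponent is at least $\ell|\Delta|/16$ for one of $\theta=\pm1/(4r_0)$.
- If $r<r_0/2$, then $\Delta<0$ and $\lambda\le2|\Delta|$, so the exponent is at least $\ell|\Delta|/8$ for $\theta=-1/4$.

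Markov's inequality for these three values of $\theta$ gives $\mathbb P(|\Delta|>z)\le3e^{-\ell z/16}$ for $z\ge1/2$. Thus $U:=\Delta^2\mathbf 1\{|\Delta|>1/2\}$ satisfies $\mathbb EU\le Ce^{-\ell/32}$.

Let $\mathcal F_m$ be the history after $m$ visits. Once level $\ell$ has been reached, $N(\tau)/\tau$ is known, and so

$$\mathrm{Var}(\lambda\mid\mathcal F_m)\le\mathbb E[\Delta^2\mid\mathcal F_m]\le\tfrac14+\mathbb E[U\mid\mathcal F_m].$$

By Doob's maximal inequality, the last term ever exceeds $3/4$ with probability at most $\frac43\mathbb EU$. ∎

#### 8.1.3 Proof of Theorem 3

Let $B_{i,j}$ be the event that step 2 raises station $i$ from level $j$ to level $j+1$. By Lemma 2, $\mathbb P(B_{i,j})\le Ce^{-j/32}$. The expected number of raises is therefore at most $C_1ne^{-\ell/32}$ for an absolute $C_1\ge1$. In particular, the algorithm halts almost surely, and no station is then uncertain.

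Each raise adds at most one lap. With $\ell:=\lceil32\log(2C_1n/K)\rceil$, the expected number of laps is at most $1+K/2\le K$.

Finally, $t_i\le\tau_{i,\ell}+\sum_{j\ge\ell}\tau_{i,j+1}\mathbf 1_{B_{i,j}}$. By Cauchy–Schwarz and Lemma 2,

$$\mathbb Et_i\le\frac{2(\mu_i+\sigma_i)}{x_i}\Big(\ell+C\sum_{j\ge1}(j+1)e^{-j/64}\Big).$$

Summing over $i$ proves the theorem. ∎

#### 8.1.4 Proof of Lemma 4

Fix $y\in\mathcal Y$ and a position at depth $k<D$ in the tree. Condition on the node $v$ at that position and on its ancestors, and assume that $m_y(v)\ge2g$.

For a given child $w$, consider the *tilted* experiment in which its label is sampled from $Q_y(\cdot\mid E_v)$ and everything else is generated as before. For any event $\mathcal B$,

$$\mathbb E\big[W_y(w)\mathbf 1_{\mathcal B}\big]=\mathbb P_{\rm tilted}(\mathcal B). \tag{5}$$

*Step 1: a tilted child is typical.* Expose its pairs and their sums one at a time. Only an $O(q^{-4})$ fraction of the stations is excluded, so each pair is conditionally within total variation $O(q^{-4})$ of a uniform pair.

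Consider a function of $(p,s_p)$ bounded by a constant, and sum it over the key pairs or over the check pairs. The accumulated bias is $O(Mq^{-4})=O(q^5)$. By Azuma's inequality, the sum is within $g/4$ of $M$ times its mean for a uniform pair, except with probability $2e^{-cg^2/M}=2e^{-cq^3}$. We use this three times.

First, applied to $h_y$, it gives the second inequality in (T1).

Second, given the block of $w$, the variable $\log W_y(w)$ is a sum of $3M$ independent log-likelihood ratios, one for each key pair of $v$ and one for each pair of $w$. Each is at most $2\log(1/\rho)$ and is below $-t$ with probability at most $e^{-t}$. By Bernstein's inequality, except with probability $2e^{-cq^3}$, their sum is within $g/2$ of its conditional mean

$$\sum_{p\text{ key pair of }v}h_y(p,s_p)+\sum_{p\text{ pair of }w}d_y(p).$$

Applying the Azuma bound to $d_y$ now gives the first inequality in (T1).

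Third, let $y$ be regular, and cut $[-\log q,3]$ into $O(\log q)$ intervals of length at most 1. By Cauchy–Schwarz, a fraction at least $c/\log q$ of all pairs have both coordinates in one interval. Each such pair has sum 1 with $Q_y$-probability at least $c/q$. Since $M/(q\log q)$ is much larger than $b$, the Azuma bound gives (T2).

*Step 2: if $v$ is active, a tilted child is listed and does not clash.* We have $\mathbb EW_y=1$, and typical children have $W_y\ge e^{I_y(v)-g}\ge e^{R_k-8g}$. The expected number of typical members of the family other than $w$ is therefore at most $2e^{8g}$. Except with negligible probability, there are at most $e^{9g}-1$ of them. In that case $w$ is listed whenever it is typical.

Condition on this case and on everything except the label of $w$. All other listed children then lie in a fixed set of at most $e^{10g}$ typical children. Fix $w'$ in this set.

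On each pair of $\mathrm{Key}_y(v)$, the label of $w$ differs from that of $w'$ independently with probability at least $1/(1+e)>1/4$. If $w'$ is in the same family, then on each pair of $\mathrm{Chk}_y(w')$ the sum of $w$ is nonzero independently with probability at most

$$2e^3\rho\le\kappa/4. \tag{6}$$

By Chernoff's bound, $w$ clashes with $w'$ with probability at most $e^{-cb}$. Since $g=o(b)$, the union over $w'$ is negligible. These estimates hold for every fixed realization of the other families.

*Step 3: concentration over families.* For a family $f\in\{1,\dots,A\}$, let $Z_f$ be the sum of $W_y(w)/S_k$ over its typical members. By (5) and Step 1, $1-\mathbb EZ_f$ is negligible.

Each summand is at most $e^{I_y(v)+g-R_k}\le e^{-g}$. Given the block, the summands are independent, so $Z_f$ has conditional mean at most 1 and conditional variance at most $e^{-g}$. Hence $\mathbb E(Z_f-1)^+\le e^{-g/2}$, and $1-\mathbb E\min(Z_f,1)$ is negligible.

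If $v$ is active, let $U_f^{-}$ be the part of $Z_f$ contributed by children that are unlisted or clash with a listed child in a family of index at most $f$. Define $U_f^+$ in the same way with indices at least $f$. If $v$ is not active, set both to zero. The good children of family $f$ contribute at least

$$\min(Z_f,1)-\min(U_f^-,1)-\min(U_f^+,1).$$

The variable $U_f^-$ depends only on families $1,\dots,f$. By (5) and Step 2, its mean given the earlier families is negligible. The same holds for $U_f^+$ with the order reversed.

Apply Azuma's inequality with deviation $A^{-1/4}$ to each of the three averages over $f$. The inequality in (a) then fails with probability at most $3\exp(-A^{1/2}/2)$. There are $e^{O(n^2)}$ choices of position and state, while $A$ exceeds every fixed power of $n$. A union bound shows that (a) holds with probability $1-o(1)$.

*Step 4: separation.* Fix the positions of a path. Given $v_0,\dots,v_k$, the later blocks of the path occupy a uniformly random set of at most $4MD$ unused stations. This set is independent of the blocks of the other families of $v_k$.

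The intersection of this set with one such block is hypergeometric with mean $O(M^2D/n)=O(q^5)$. The intersection of a non-root block with an arc is also hypergeometric with mean $O(q^5)$. By Chernoff's bound, these exceed $\kappa b/2$ and $g$, respectively, with probability at most $e^{-cg}$.

There are at most $D(A+q^4)$ conditions, so the expected fraction of paths that are not separated is negligible. By Markov's inequality, (b) holds with probability $1-o(1)$. ∎

#### 8.1.5 Proof of Lemma 5

*Regularity.* Given the path, the bits outside its blocks are independent Bernoulli$(\rho)$. If $X_i=0$, then $e^{y_i}$ is a nonnegative martingale in the observation time of station $i$, starting at 1. Thus each station outside the blocks independently has $y_i\le3$ at all times with probability at least $(1-\rho)(1-e^{-3})>0.9$.

Except with probability $e^{-cn}$, at least $3n/4$ stations have this property. By (4), at most $n/4$ coordinates are below $-\log q$ at any one time. Rounding up preserves membership in $[-\log q,3]$, so every $y^j$ is regular.

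*Descendants of a node with large margin are good.* For a node $v$, let $\zeta(v)$ be the first $j$ with $m_{y^j}(v)<3g$, or $L$ if there is none. Fix a node $v$ at depth $k<D$ whose block is spread. Initially $m_0(v)=R_k-g\ge3g$.

One leg changes coordinates in one arc only. It therefore changes $I(y)$ by $O(q^5)$ and $I_y(v)$ by at most $g\log2+O(q^5)\le g$. It follows that $m_{y^j}(v)\ge2g$ for every $j\le\zeta(v)$.

Fix $j$ and stop the transcript after leg $\min(j,\zeta(v))$. Let $P_v$ be the law that this stopped transcript would have if $X\sim Q(\cdot\mid E_v)$. Under the tree prior, given $v_k=v$, the joint law of the stopped transcript $\omega'$ and the rest of the path is

$$P_v(d\omega')\prod_{h=k}^{D-1}\frac{W_y(v_{h+1})}{AS_h}, \tag{7}$$

where $y$ is the exact state of $\omega'$. Indeed, conditioning $Q$ on a set $E$ multiplies the density of the transcript by $Q_y(E)/Q(E)$, and these ratios telescope along the path. The telescoped form also shows that rounding $y$ changes the product by a factor $\exp(O(n2^{-n}))$.

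At the rounded state, $v$ has margin at least $2g$. By (3), so does every descendant reached through good children. Apply Lemma 4(a) at each depth. The product in (7), summed over continuations that consist of good children, is at least $(1-e^{-cq})^D$ at the rounded state.

Now integrate over $P_v$, use Lemma 4(b), and take a union bound over $k$ and $j$. Except with negligible probability,

$$v_{k+1},\dots,v_D\text{ are good at }y^j\quad\text{for all }k<D\text{ and }j\le\zeta(v_k). \tag{8}$$

*The robot gains at most one block per leg.* Assume (8). Since $j_0=0$, the case $k=0$ of the lemma follows. For $k\ge1$ it suffices to show that $j_k\le\zeta(v_{k-1})$.

We may assume that $j_k>0$. Since $I(0)=0$, this forces $R_k>6g$, and hence $k>2L$. We prove by induction on $j=0,\dots,L$ that

$$\zeta(v_{k-1-L+j})\ge\min(j,j_k).$$

The case $j=0$ is trivial. Suppose that the claim holds for some $j<L$, and put $h:=k-L+j$. Let $j'<\min(j+1,j_k)$. Then $j'\le\zeta(v_{h-1})$, so $v_h$ is typical at $y^{j'}$ by (8). By (3) and the definition of $j_k$,

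$$m_{y^{j'}}(v_h)=R_h-I(y^{j'})-g>(R_k-g)-(R_k-6g)-g=4g .$$

Hence $\zeta(v_h)\ge\min(j+1,j_k)$. The case $j=L$ is the required inequality. ∎

#### 8.1.6 Proof of Lemma 6

*Choice of $\kappa$.* Fix a smooth $\chi\ge0$ with compact support in $\{(a,a'):a,a'>0,\ |\log(a/a')|<3\}$, equal to 1 on the segment $\{a+a'=1,\ |\log(a/a')|\le2\}$. Define

$$F(a,a'):=\sqrt{\tfrac12(a+a')(1+a+a')}-\kappa\chi(a,a').$$

The function $\sqrt{z(1+z)/2}$ is positive and has strictly negative second derivative on $(0,\infty)$. By compactness, for a small absolute $\kappa\in(0,1)$, the function $F$ is nonnegative and concave in each variable separately. We fix such a $\kappa$.

Fix $k$ and $j$. Condition on the path and on the transcript through leg $j$. By Lemma 4(b), we may assume that the path is separated.

*(a)* The pairs of $\mathrm{Chk}_{y^j}(v_k)$ are conditionally independent of each other and of all other bits. Each contains exactly one 1, which lies at $i$ with probability $e^{u_i}/(e^{u_i}+e^{u_{i'}})$.

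Let $\mathbb P_0$ be the law of the future when these $2b$ bits are instead all 0, so that their rates follow the posteriors obtained from $G_0$. The true law of the future has density $\prod_pz_p$ with respect to $\mathbb P_0$.

Under $\mathbb P_0$, all $a_p$ and $a'_p$ are bounded martingales, and a visit changes at most one of them. By separate concavity, $\prod_pF(a_p,a'_p)$ is a supermartingale along the sequence of visits. Ambiguous pairs have $|u_i-u_{i'}|\le2$, so it starts at $(1-\kappa)^b$.

Let $\mathcal R$ be the event that all $b$ pairs are resolved. On $\mathcal R$ the terms $\chi$ vanish, so $\Pi^{-1/2}\prod_pz_p=\prod_pF(a_p,a_p')$. Therefore

$$\mathbb P(\mathcal R,\ \Pi\le e^{\kappa b})\le e^{\kappa b/2}\,\mathbb E_0\Big[\mathbf 1_{\mathcal R}\,\Pi^{-1/2}\prod_pz_p\Big]\le e^{\kappa b/2}(1-\kappa)^b\le e^{-\kappa b/2}.$$

*(b)* The hypotheses and the set of listed children are determined by the conditioning. Fix a listed child $w\ne v_{k+1}$. Call a pair of $\mathrm{Chk}_{y^j}(w)$ *occupied* if $X$ has a 1 on it.

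If $w$ is in the family of $v_{k+1}$, fewer than $\kappa b$ pairs are occupied, since $v_{k+1}$ does not clash with $w$. Otherwise, separation shows that at most $\kappa b/2$ pairs meet the blocks of the path. The remaining pairs are occupied independently with probability at most $\kappa/4$, by (6) and $u\le y^j$. In both cases at most $\kappa b$ pairs are occupied, except with probability $e^{-cb}$.

Condition further on such an $X$. The function $2z/(1+z)$ is concave, is at most 2, and equals 1 at $z=1$. The factors of $\Pi$ from unoccupied pairs therefore form a nonnegative supermartingale starting at 1. The other factors contribute at most $2^{\kappa b}$. By Markov's inequality, $w$ passes with probability at most $(2/e)^{\kappa b}$.

A union bound over the at most $e^{10g}$ listed children, and then over $k$ and $j$, completes the proof. ∎

#### 8.1.7 Proof of Lemma 7

Let $\mathcal E$ be the event that the conclusions of Lemmas 5 and 6 hold. Outside a set of transcripts of negligible probability, $\mathbb P(\mathcal E\mid\omega)\ge\frac12$. Fix such a transcript, and suppose for a contradiction that $\mathrm{Var}(X_i\mid\omega)\le1/200$ for all $i$. Write $\mathbb P':=\mathbb P(\cdot\mid\omega,\mathcal E)$.

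We first note the following fact.

$(\ast)$ *If $\mathbb P(v_k=w\mid\omega)\ge\frac14$, then every check pair of $w$ with sum 1 is resolved.*

Indeed, given $\omega$ and $v_k=w$, the odds for the position of the 1 in such a pair are $e^{y_i}:e^{y_{i'}}$ in the exact final state. An unresolved pair would give $\mathrm{Var}(X_i\mid\omega)\ge\frac14\,e^3/(1+e^3)^2>1/200$.

Let $k^*$ be the least $k$ with $R_k-6g>\max_jI(y^j)$. Since $0\le I(y)\le Cq^9$, $R_0=4g$ and $R_D>q^{10}$, we have $1\le k^*\le D$. We show by induction that $v_k$ is $\mathbb P'$-almost surely constant for every $k\le k^*$. This is clear for the root.

Suppose that $k<k^*$ and $v_k=v$ almost surely, and put $y:=y^{j_k}$. We claim that $v$ is active at $y$. For $k=0$ this is immediate, because $y=0$ and all pairs of the root are ambiguous. For $k\ge1$, Lemma 5 shows that $y$ is regular and $v$ is typical. Hence $\mathrm{Key}_y(v)$ exists and $I_y(v)\ge I(y)-g\ge R_k-7g$. Lemma 5 also shows that every value of $v_{k+1}$ with positive $\mathbb P'$-probability is good at $y$.

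Let $\hat X_i$ be the more probable value of $X_i$ given $\omega$. Then $\mathbb P(X_i\ne\hat X_i\mid\omega)\le1/100$, so $\mathbb P'(X_i\ne\hat X_i)\le1/50$. Choose one station from each pair of $\mathrm{Key}_y(v)$. Its bit determines both bits of the pair. By Markov's inequality, with $\mathbb P'$-probability at least $\frac12$, the label of $v_{k+1}$ differs from $\hat X$ at no more than $b/20$ of the chosen stations.

Two distinct good children cannot both have this property, since they would clash by (C1). Hence a single good child $w$ has $\mathbb P'(v_{k+1}=w)\ge\frac12$, and so $\mathbb P(v_{k+1}=w\mid\omega)\ge\frac14$.

By $(\ast)$, all pairs of $\mathrm{Chk}_y(w)$ are resolved. Lemma 6(a), applied on the event $\mathcal E\cap\{v_{k+1}=w\}$, shows that $w$ passes test $j_k$. Passing depends only on $w$ and $\omega$, and $w$ is listed. Lemma 6(b) therefore excludes every other value of $v_{k+1}$ on $\mathcal E$. This completes the induction.

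Thus a single node $w$ has $\mathbb P(v_{k^*}=w\mid\omega)\ge\frac12$. By the definition of $k^*$ we have $j_{k^*}=L$, so $w$ is typical at the regular final state $y^L$. By (T2), it has an ambiguous check pair at $y^L$. That pair has sum 1 and is not resolved, which contradicts $(\ast)$. ∎

#### 8.1.8 Proof of Theorem 8

Choose $\nu\in(\epsilon,\frac12)$, and put $\gamma:=(\nu-\epsilon)/4$. Choose two disjoint compact intervals in $(0,\infty)$, each of $G$-mass $\nu$. Let $d>0$ be the distance between them, and let $G_0,G_1$ be $G$ conditioned on them.

Put $K':=\lceil K/\gamma\rceil$, which is at most $n/(\log n)^{22}$ for large $n$. Take the tree prior with parameter $K'$, and let $H_i$ be its marginal law of $\lambda_i$. Since $H_i$ is a mixture of $G_0$ and $G_1$, we have $\nu H_i\le G$ as measures.

Define $\mathcal P$ as follows. On an event $\mathcal H$ of probability $\nu$, use the tree prior. Otherwise draw the rates independently from the laws $(G-\nu H_i)/(1-\nu)$. Every marginal of $\mathcal P$ equals $G$.

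Suppose that a policy satisfies (1), uses at most $K$ laps in expectation, and has $\mathbb E\sum_it_i\le cn\log(n/K)$. With probability at least $4\gamma$, the event $\mathcal H$ occurs and all variance targets are met. Each of the following events has probability at most $\gamma$.

1. More than $K'$ laps are used. This follows from Markov's inequality.
2. $\mathcal H$ occurs and $\mathbb P(\mathcal H\mid\omega)<\gamma$. This follows by conditioning on $\omega$.
3. $\mathcal H$ occurs and $\sum_i(N_i(t_i)+t_i)\ge c_0n\log(n/K')-1$. The rates are bounded on $\mathcal H$, so $\mathbb E[\mathbf 1_{\mathcal H}\sum_i(N_i(t_i)+t_i)]\le C\,\mathbb E\sum_it_i$. Markov's inequality gives the bound when $c$ is small.

Remove these three events. An event of probability at least $\gamma$ remains. On it, the law of total variance gives, for every $i$,

$$\delta\,\mathrm{Var}(G)\ \ge\ \mathrm{Var}(\lambda_i\mid\omega)\ \ge\ \gamma\,\mathrm{Var}(\lambda_i\mid\omega,\mathcal H)\ \ge\ \gamma d^2\,\mathrm{Var}(X_i\mid\omega,\mathcal H).$$

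Set $\delta_0:=\min\{\frac12,\ \gamma d^2/(200\,\mathrm{Var}(G))\}$. For $\delta\le\delta_0$, every $\mathrm{Var}(X_i\mid\omega,\mathcal H)$ is then at most $1/200$ on this event.

Halt the policy after $K'$ laps, or as soon as it reaches the threshold in item 3. The resulting policy is capped, and it has the same transcript on the remaining event. Under the tree prior it makes all bit variances at most $1/200$ with probability at least $\gamma$. For large $n$ this contradicts Lemma 7. ∎

#### 8.1.9 Proof of Corollary 9

The formula for $T^*$ combines Theorems 3 and 8. The first row of the table is Lemma 1.

For the second row, run the algorithm with $\ell=1$ and fly directly to each uncertain station. The proof of Theorem 3 bounds both the expected number of flights and the expected observation time by $O(n)$.

For the third row, Theorem 3 with $K=2$ gives the upper bound. For the lower bound, take the prior of Theorem 8 with $K=\lceil1+\log n\rceil$. A policy with expected mission time at most $n\log n$ uses at most $K$ laps in expectation. Its expected observation time is therefore at least $cn\log(n/K)=\Omega(n\log n)$. ∎
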